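# The Momentum Threshold for $k$-SVD with Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jedra and Shah proved that gradient descent with step-size $\eta/\|x\|^2$ finds the leading singular pair of a matrix from a random start. They observed that a constant momentum $\beta$ accelerates it, and left open whether the resulting method converges globally. We show that global convergence ends at an explicit threshold: $\beta_\star=(1-\sqrt\eta)/(1+\sqrt\eta)$ for Nesterov's momentum, and $\beta_\star=(1-\sqrt\eta)^2$ for Polyak's. Up to the threshold, the method converges on every positive semi-definite matrix but is never ahead of the power method. For an open and dense set of $\beta$ above it, the method is trapped by a stable cycle with positive probability on every rank-one matrix. With Polyak's momentum it can also select the wrong singular vector, with probability arbitrarily close to one. For $\eta=1/2$, this happens for all $\beta$ near $1$ and all small gaps, which is the regime in which acceleration is sought.

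## 1 Introduction

**The task.** Let $M\in\mathbb R^{n\times n}$ be nonzero, symmetric and positive semi-definite, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and orthonormal eigenvectors $u_1,u_2,\dots$. Its $k$-SVD can be computed by finding $(\sigma_1,u_1)$, deflating, and repeating. Each stage minimizes
$$g(x;M)=\tfrac14\|M-xx^\top\|_F^2,\qquad \nabla g(x;M)=\|x\|^2x-Mx .$$

**A bit of history.** Write $\mathrm{gap}=1-\sigma_2/\sigma_1$. The power method needs order $1/\mathrm{gap}$ iterations per digit of accuracy. Lanczos' method, and power iteration with momentum [DHMRX17], need order $1/\sqrt{\mathrm{gap}}$. Jedra and Shah [JS25] showed that gradient descent on $g$ with step-size $1/(2\|x_t\|^2)$ converges globally at the first rate, because the norm of its iterates follows Heron's square-root iteration. They obtained the second rate for a variant started very close to a minimizer.

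**Why study constant momentum?** It is the simplest way to accelerate this method, and it is the one implemented in [JS25]. The experiments there show the $1/\sqrt{\mathrm{gap}}$ rate from random starts, which the authors read as evidence of global convergence. General theory points the same way: $g$ has no spurious local minima, and momentum methods with small steps avoid strict saddles [OW17].

**Question of interest: how much momentum can the global guarantee tolerate?** We answer this for both momentum schemes of [JS25] and every $\eta\in(0,1)$.

*Table 1. Guarantees for gradient descent on $g$ with the preconditioned step-size.*

| | Momentum | Start | Outcome |
|---|---|---|---|
| [JS25], Theorem 1 | none | random | converges at rate $1/\mathrm{gap}$ |
| [JS25], Theorem 3 | tuned Nesterov variant | near a minimizer | converges at rate $1/\sqrt{\mathrm{gap}}$ |
| Theorem 1 | $\beta\le\beta_\star$ | random | converges, never ahead of the power method |
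| Theorem 2 | open dense set of $\beta>\beta_\star$ | random | can cycle forever |
| Theorem 3 | Polyak, $\eta=1/2$, all $\beta$ near $1$ | random | can select the bottom singular vector |

**Summary of contributions.** We show that neither scheme is globally convergent, and we locate exactly where the guarantee ends. The threshold does not depend on $M$ and is too small to give acceleration. The main construction produces stable cycles of Heron's iteration with momentum in every parameter interval above the threshold. It also shows that they attract orbits started with zero velocity.

**Organization.** Section 2 states the results and Section 3 discusses related work. Section 4 explains the threshold on rank-one matrices. Sections 5–7 establish the three theorems, with the longer proofs in the appendices.

## 2 Main Results

**Gradient descent with momentum.** For $\eta,\beta\in(0,1)$, the method of [JS25] is
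$$y_t=x_t+\alpha(x_t-x_{t-1}),\qquad x_{t+1}=x_t+\beta(x_t-x_{t-1})-\frac{\eta}{\|y_t\|^2}\nabla g(y_t;M).\tag{1}$$
Nesterov's scheme **(N)** has $\alpha=\beta$, and Polyak's scheme **(P)** has $\alpha=0$. We start *from rest*, meaning $x_{-1}=x_0$. Probabilities refer to the initialization of [JS25],
$$x_0=M\zeta,\qquad \zeta\sim\mathcal N(0,I_n).\tag{2}$$
Define
$$\beta_\star=\frac{1-\sqrt\eta}{1+\sqrt\eta}\ \text{ for (N)},\qquad \beta_\star=(1-\sqrt\eta)^2\ \text{ for (P)}.$$
At $\eta=1/2$ these values are about $0.172$ and $0.086$.

**Theorem 1.** *Let $\beta\le\beta_\star$. Suppose that $x_0$ has a nonzero projection on the top eigenspace of $M$, and take $u_1$ in the direction of this projection. Then (1) is well defined for all $t$, and $x_t\to\sqrt{\sigma_1}u_1$. Moreover, for every $t$,*
$$\tan\angle(x_t,u_1)\ \ge\ \tan\angle(M^tx_0,u_1)\ \ge\ \Big(\frac{\sigma_2}{\sigma_1}\Big)^t\frac{|u_2^\top x_0|}{|u_1^\top x_0|}.$$

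**Above the threshold.** Our main result shows that this range of $\beta$ cannot be enlarged by any interval.

**Theorem 2.** *Fix $\eta\in(0,1)$ and either scheme. There is an open dense set $\mathcal U\subset(\beta_\star,1)$ such that the following hold for each $\beta\in\mathcal U$.*

1. *There is $c>0$ such that, for every $M$ with $\sigma_2\le c\sigma_1$, with positive probability the iterates converge to a periodic orbit and $\limsup_t\|x_t\|^2>4\sigma_1$.*
2. *For every $\epsilon>0$, there is a multiple of an identity matrix on which this happens with probability at least $1-\epsilon$.*
3. *For (P) and every $\epsilon>0$, there is a positive definite $M$ with $\sigma_1>\sigma_2$ on which $u_1^\top x_t/\|x_t\|\to0$ with probability at least $1-\epsilon$.*

**Corollary 1.** *Suppose that, on some rank-one matrix, (1) converges almost surely for every $\beta$ in an open interval. Then the interval lies in $(0,\beta_\star]$. For these $\beta$, the method is never ahead of the power method on any matrix.*

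Rank-one matrices matter even when the input has small gaps. With exact deflation, the last stage of the $k$-SVD of any rank-$k$ matrix is a rank-one problem.

**The accelerated regime.** Acceleration calls for $\beta=1-\Theta(\sqrt{\mathrm{gap}})$. For Polyak's scheme, one explicit cycle covers this whole regime. Let $\sigma_{\min}$ be the smallest positive eigenvalue of $M$.

**Theorem 3.** *Consider (P) with $\eta=1/2$. There are $\beta_0<1$ and $a\in(5,5.1)$ such that the following hold for every $\beta\in(\beta_0,1)$.*

1. *For every $M$ with $\sigma_{\min}<\sigma_1\le3\sigma_{\min}$, with positive probability the iterates converge to an orbit of period $9$ in the eigenspace of $\sigma_{\min}$.*
2. *For every $\lambda\in(1,3]$ and $M=\frac{a^2}{n}\operatorname{diag}(\lambda,1,\dots,1)$, this probability tends to $1$ as $n\to\infty$.*

In [JS25], Polyak's momentum is switched on only after a fixed number of plain gradient steps. Both counterexamples survive such a warm-up (Remark 1).

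**Scope.** The intervals of $\beta$ constructed for Theorem 2 are very short, and we do not estimate the measure of $\mathcal U$. The probability in part 1 may also be very small, so there is no conflict with the experiments of [JS25]. For (N), what fails in our examples is the estimate $\|x_t\|^2$ of $\sigma_1$. We do not show that its direction can fail.

## 3 Related Work

**Matrix factorization and eigenvectors.** Preconditioned gradient descent for factorization is analyzed in [TMC21, LZMH24, JS25]. Acceleration is known locally for a Riemannian eigenvalue method [AVV24], and for exact rectangular factorization from an unbalanced start [XWZWT24]. Without momentum, large constant steps can produce chaos [LM25]. Our cycles occur for arbitrarily small $\eta$.

**Cycles of momentum methods.** Lessard, Recht and Packard [LRP16] found a strongly convex function on which the heavy-ball method cycles. Goujaud, Taylor and Dieuleveut [GTD23] used cycles to rule out its acceleration, and Corollary 1 follows their logic. Later work treats dimension one [FHDA26], attracting cycles reached from rest [L+26], and the exact convergence region [PT26]. These papers choose the objective so as to produce a cycle. Here the objective is prescribed, and after scaling, the rank-one problem has no free parameter. Our result also covers Nesterov's scheme, which converges on strongly convex functions under its usual tuning.

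**Dynamical systems.** The distinction between overdamped and underdamped momentum is standard [OC15]. The idea that stable cycles are born near homoclinic tangencies is due to Gavrilov and Shilnikov [GS72] and Newhouse [New74]. Our setting most resembles the saddle-focus loops of Ovsyannikov and Shilnikov [OS86], with the focus at infinity. Since our family is fixed and singular, we give a direct proof and use none of these theorems. Theorem 3 is an analogue of Kapitza's pendulum [Kap51], and its proof uses the classical discriminant of Hill's equation [MW66].

## 4 Building Intuition with Rank-One Matrices: Momentum Can Reach Heron's Pole

Substituting the gradient in (1) gives
$$x_{t+1}=px_t-\rho^2x_{t-1}+\eta\frac{My_t}{\|y_t\|^2},\qquad p=1+\beta-\eta(1+\alpha),\quad \rho=\sqrt{\beta-\eta\alpha}.\tag{3}$$
If $M$ has rank one, the iterates stay on the line through $u_1$. In units of $\sqrt{\sigma_1}$, they obey
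$$x_{t+1}=px_t-\rho^2x_{t-1}+\eta/y_t,\qquad y_t=(1+\alpha)x_t-\alpha x_{t-1}.\tag{4}$$
For $\beta=0$ and $\eta=1/2$, this is Heron's iteration.

Far from the origin, (4) is close to the linear recursion $e_{t+1}=pe_t-\rho^2e_{t-1}$. Its characteristic roots are real exactly when $p\ge2\rho$, and this inequality is equivalent to $\beta\le\beta_\star$. Above the threshold, large orbits oscillate. They can pass close to the pole $y_t=0$, which throws them far out again.

Let $c_t$ and $h_t$ solve the linear recursion with $c_{-1}=c_0=1$ and $(h_0,h_1)=(0,\eta)$. For any sequence, write $\tilde e_t=(1+\alpha)e_t-\alpha e_{t-1}$.

**Proposition 1.** *For all but countably many $\beta>\beta_\star$, some orbit of (4) started from rest at $x_0>1$ hits the pole.*

*Proof.* Each $\tilde c_t$ is a polynomial in $\beta$ that is positive at $\beta=0$. Exclude the zeros of these polynomials. Since the characteristic roots are not real, $\tilde c_t<0$ for some $t$. As $x_0\to\infty$ we have $y_t/x_0\to\tilde c_t$, whereas $y_t=1$ when $x_0=1$. If no orbit hit the pole, $y_t$ would be continuous and nonzero on $x_0\in[1,\infty)$, which is impossible. ∎

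Such initial points have probability zero, so we need stable cycles instead. We first show how a scalar cycle lifts to matrices.

Let $(\bar x_t,\bar y_t)$ be a cycle of (4) with period $P$. Let $T(\lambda)$ be the $2\times2$ matrix that advances
$$e_{t+1}=pe_t-\rho^2e_{t-1}+\eta\lambda\,\tilde e_t/\bar y_t^{\,2}\tag{5}$$
by one period. Call $\lambda$ *stable* if $T(\lambda)$ has spectral radius less than $1$. The linearization of (4) is the case $\lambda=-1$, so we call the cycle *stable* if $-1$ is stable.

**Lemma 1 (Lifting).** *Suppose that a stable cycle attracts the orbit started from rest at $a>0$. Let $\sigma>0$ be an eigenvalue of $M$ such that $\sigma_i/\sigma$ is stable for every positive $\sigma_i\ne\sigma$. Then, with positive probability, the iterates converge to the cycle $\sqrt\sigma\,\bar x_tu$ for a unit eigenvector $u$ of $\sigma$.*

*If $\sigma=a^2/n$ and $M=\sigma\operatorname{diag}(\lambda,1,\dots,1)$, where $\lambda>0$ is stable or equals $1$, this probability tends to $1$ as $n\to\infty$.*

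*Proof.* By (3), the component of $x_t$ in each eigenspace is a multiple of that of $x_0$. We may therefore keep one coordinate for each distinct positive eigenvalue, in units of $\sqrt\sigma$. The initial coordinates are the norms of the components, and they have a positive density on the positive orthant.

Along the cycle, the linearization splits into copies of (5). The coordinate of $\sigma$ has $\lambda=-1$, and the others have $\lambda=\sigma_i/\sigma$. Hence the cycle is attracting. Its basin is open and contains the rest state with coordinate $a$ for $\sigma$ and $0$ elsewhere. For the matrices in the last claim, the reduced system does not depend on $n$, and its initial state tends to that rest state in probability. ∎

**Remark 1.** The first step from rest is a plain gradient step. A warm-up of fixed length therefore amounts to starting from rest at a plain iterate. Every $a>1$ has a preimage larger than $1$ under $x\mapsto(1-\eta)x+\eta/x$. Thus Lemma 1 still applies, with $a$ replaced by an iterated preimage.

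## 5 Convergence up to the Threshold: Establishing Theorem 1

Rescale so that $\sigma_1=1$.

**Step 1. Positivity.** Variation of constants in (3) gives
$$x_t=c_tx_0+\sum_{s<t}h_{t-s}\frac{My_s}{\|y_s\|^2},\qquad y_t=\tilde c_tx_0+\sum_{s<t}\tilde h_{t-s}\frac{My_s}{\|y_s\|^2}.\tag{6}$$
The characteristic roots $\mu,\mu'$ are real. They lie in $(0,1)$, because $p>0$, $0<\rho<1$ and $1-p+\rho^2=\eta>0$. Hence $c_t\to0$ and $\sum_{j\ge1}h_j=\sum_{j\ge1}\tilde h_j=1$.

Every solution of the linear recursion satisfies $e_{t+1}-\mu e_t=\mu'(e_t-\mu e_{t-1})$. It follows that $c_{t+1}\ge\mu c_t>0$ for $t\ge0$, and $h_{j+1}\ge\mu h_j>0$ for $j\ge1$. The same holds for $\tilde c$ and $\tilde h$, since $\tilde e_t=e_t$ for (P) and $\tilde e_t=e_{t+1}/(1-\eta)$ for (N).

By induction, $x_t=P_t(M)x_0$ and $y_t=Q_t(M)x_0\neq0$. Here $P_t$ and $Q_t$ have degree at most $t$, nonnegative coefficients and positive constant terms. In particular $P_t(\lambda)\ge\lambda^tP_t(1)$ on $[0,1]$, which proves the lower bound on the angle.

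**Step 2. Region of attraction.** Put $a_t=u_1^\top y_t>0$ and $\gamma_t=a_t^2/\|y_t\|^2$. Since $Q_t$ is nondecreasing on $[0,1]$, we have $\gamma_0\le\gamma_t\le1$. By (6),
$$a_t=\tilde c_ta_0+\sum_{s<t}\tilde h_{t-s}\,\gamma_s/a_s.\tag{7}$$
Therefore
$$a_{t+1}\ge\mu a_t+\tilde h_1\gamma_0/a_t\ge2(\mu\tilde h_1\gamma_0)^{1/2}.$$
So $a_t$ is bounded away from zero, and (7) then shows that it is bounded.

**Step 3. Alignment.** Fix $\lambda\in[0,1)$ and let $e_t=Q_t(\lambda)/Q_t(1)\in[0,1]$. Then
$$a_te_t=\tilde c_ta_0+\lambda\sum_{s<t}\tilde h_{t-s}(\gamma_s/a_s)e_s.$$
The first term, and the term of each fixed $s$, tend to zero. Comparison with (7) gives $\limsup e_t\le\lambda\limsup e_t$. Hence $e_t\to0$, and so $\gamma_t\to1$.

**Step 4. Convergence of the norm.** Let $a_-=\liminf a_t$ and $a_+=\limsup a_t$. By (7), $a_+\le1/a_-$ and $a_-\ge1/a_+$, so both are equalities.

Take a subsequence along which $a_t\to a_+$. Since $\tilde h_1,\tilde h_2>0$, equality forces $a_{t-1}\to a_-$ and $a_{t-2}\to a_-$. The same reasoning applied to $a_{t-1}\to a_-$ forces $a_{t-2}\to a_+$. Thus $a_-=a_+=1$. It follows that $y_t\to u_1$, and (6) gives $x_t\to u_1$. ∎

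## 6 Cycles above the Threshold: Establishing Theorem 2

A *trap* is a stable cycle of (4) that takes both signs, has some $|\bar x_t|>2$, and attracts the orbit started from rest at some $a>1$. Let $\mathcal U$ be the set of $\beta>\beta_\star$ that have a trap. All these conditions persist under small changes of $\beta$, so $\mathcal U$ is open. The work is to prove that it is dense.

We build an orbit backwards from a point near the pole, and tune $\beta$ so that it closes up. This gives a curve of cycles along which $\beta$ has a turning point, where one multiplier equals $1$. The other multiplier is then the Jacobian determinant. It is automatically small for (P). For (N), we make it small by routing the orbit close to a critical point of Heron's map.

**Step 1. Normal form.** Write $p=2\rho\cos\theta$ with $\theta\in(0,\pi/2)$. Explicitly,
$$\cos\theta=\frac{\sqrt{1-\eta}\,(1+\beta)}{2\sqrt\beta}\ \text{ for (N)},\qquad \cos\theta=\frac{1+\beta-\eta}{2\sqrt\beta}\ \text{ for (P)}.$$
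So $d\theta/d\beta$ vanishes at most once. It suffices to find a trap in each open interval $J$ on which $\theta$ can serve as the parameter, with $\rho=\rho(\theta)$ analytic.

For (N), use the coordinates $d=y_t\sqrt{(1-\eta)/\eta}$ and $w=x_t/\sqrt{\eta(1-\eta)}$. For (P), use $(d,w)=(x_t,x_{t-1})/\sqrt\eta$. Then (4) becomes
$$F(d,w)=\begin{cases}\big(p(d+1/d)-\rho^2w,\ \ d+1/d\big)&\text{(N)},\\ \big(pd+1/d-\rho^2w,\ \ d\big)&\text{(P)}.\end{cases}\tag{8}$$
The Jacobian determinant is $\rho^2(1-d^{-2})$ for (N) and $\rho^2$ for (P).

We write orbits as $(d_t,w_{t-1})$. A backward step for (N) requires solving $d_t+1/d_t=w_t$. When $|w_t|>2$, we call the root with $|d_t|>1$ *outer* and the other root *inner*. For (P), $d_t=w_t$ and there is no choice.

**Step 2. A family of backward orbits.** Fix $\theta_0=\pi\ell_0/q_0\in J$, in lowest terms and with $\ell_0$ odd. There are pairs $(\ell,q)$ with $\ell q_0-\ell_0q=1$, $\ell$ even and $q$ arbitrarily large. Set
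$$\theta_q=\frac{\pi\ell}{q}=\theta_0+\frac{\pi}{qq_0},\qquad r=\rho(\theta_q)^q.$$
All limits are taken as $q\to\infty$, so $r$ is exponentially small. The notation $\tilde O$ hides powers of $q$. Let $\tau=2q$ for (N) and $\tau=q$ for (P).

**Lemma 2 (Backward orbits).** *For large $q$, there is a family of parameters $\theta$ and orbit segments $(d_t,w_{t-1})$, $-\tau-q^2<t\le0$. It depends holomorphically on $d_0$ in the disc $|d_0|<r^2$, and on $(\xi,z)$ in a fixed complex neighborhood of a real point $(\xi_0,z_0)$. It is real for real arguments, and $z$ is an analytic function of $\theta$ and the orbit. There are real constants $\omega,\omega'$ with moduli in $[r^5,r]$ such that the following hold.*

1. *We have $\theta=\theta_q+\omega b(\xi,z,d_0)$. The function $b$ converges uniformly to a limit $b_\infty(\xi,z)$ with $\partial_zb_\infty=0\ne\partial_z^2b_\infty$ at $(\xi_0,z_0)$.*
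2. *For $m=q^2-1$ and $m=q^2$, we have $\rho^mw_{-\tau-m}=R\sin(m\theta+\omega'\xi)$. Here $R$ is holomorphic, $1\le|R|=\tilde O(r^{-3})$, and both sines have modulus at least $r^3$.*
3. *Let $z_q(\xi)$ be the solution near $z_0$ of $\partial_zb(\xi,z,0)=0$, and put*
$$B(\xi)=b(\xi,z_q(\xi),0),\qquad\Phi_m(\xi)=m\big(\theta_q+\omega B(\xi)\big)+\omega'\xi.$$
*There is a closed real interval $I$ of length $r^5$, tending to $\xi_0$, on which $|\Phi_m'|\ge mr^8$ for all $m\ge1$.*
4. *We have $|w_{-1}|\to\infty$ and $w_{-1}=\tilde O(1/r)$. For real arguments, $w_{-1}w_{1-q}<0$.*
5. *For (N), $d_{-q}=z$ and $1/d_{-2q}=O(1/r)$, and all other $d_t$ with $t<0$ are outer roots. Moreover, $z_q=1+O(r^5)$ on $I$.*

The proof is in Appendix A.

**Step 3. Closing the orbit.**

**Lemma 3 (Stable cycles).** *For all large $q$, some real member of the family in Lemma 2 is part of a stable cycle.*

The proof is in Appendix B. The difficulty is that a long backward orbit may come too close to the pole at an intermediate time. We avoid this by closing the orbit at its first opportunity.

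**Step 4. Reaching the cycle from rest.**

**Lemma 4 (Reachability).** *Arbitrarily close to the parameter given by Lemma 3, there are parameters at which the continued cycle attracts an orbit started from rest at some $a>1$.*

The proof is in Appendix C. By part 4 of Lemma 2, this cycle is a trap. Hence $\mathcal U$ is dense.

**Step 5. A stable ratio larger than one.**

**Lemma 5.** *For (P), every cycle that takes both signs has a stable $\lambda>1$.*

*Proof.* We have $\det T(\lambda)=\beta^P$. At $\lambda=1$, the cycle itself solves (5), so $\operatorname{tr}T(1)=1+\beta^P>2\beta^{P/2}$. If the trace equals $2\beta^{P/2}$ at some $\lambda>1$, then both eigenvalues equal $\beta^{P/2}$ and we are done.

Otherwise, $T(\lambda)$ has a simple, positive, dominant eigenvalue for all $\lambda\ge1$. The corresponding solution of (5) depends continuously on $\lambda$, up to scale. Let $S$ be the set of $\lambda\ge1$ for which this solution has a strict constant sign. The set $S$ is open in $[1,\infty)$. It is also closed, because $e_t=0$ implies $e_{t+1}=-\beta e_{t-1}\ne0$.

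For large $\lambda$, each step of (5) preserves the cone $\{e_t\ge e_{t-1}\ge0\}$. This cone has interior, so it contains the dominant eigenvector, and $\lambda\in S$. By connectedness $1\in S$. This contradicts the sign change of the cycle. ∎

**Step 6. Putting everything together.** Let $\beta\in\mathcal U$ and fix a trap. The spectral radius of $T(0)$ is $\rho^P<1$, so all sufficiently small $\lambda$ are stable. Lemma 1 with $\sigma=\sigma_1$ gives part 1 of Theorem 2. Its last claim gives part 2 with $\lambda=1$, and part 3 with the $\lambda$ of Lemma 5. ∎

**Remark 2.** The constant $2$ in the definition of a trap can be replaced by any number. By Baire's theorem, infinitely many traps coexist for a dense $G_\delta$ set of $\beta\in(\beta_\star,1)$.

## 7 An Explicit Cycle: Establishing Theorem 3

For (P) with $\eta=1/2$ and $\beta=1$, recursion (4) reads
$$x_{t+1}+x_{t-1}=\tfrac32x_t+\frac1{2x_t}.\tag{9}$$

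**Lemma 6.** *For some $a\in(5,5.1)$, the orbit of (9) started from rest at $a$ has period $9$. Its discriminant $\Delta(\lambda)=\operatorname{tr}T(\lambda)$ satisfies*
$$0<\Delta(-1)<2,\qquad\Delta(1)=2,\qquad\Delta'(1)<0,\qquad|\Delta(\lambda)|<2\ \text{ for }1<\lambda\le3.$$

The proof is in Appendix D.

**Step 1. Stability.** At $\beta=1$, the multipliers are $e^{\pm i\vartheta}$ with $0<\vartheta<\pi/2$. The cycle therefore continues smoothly in $\beta$. Its multipliers $\nu,\bar\nu$ remain non-real and have modulus $\beta^{9/2}$, so it is stable for $\beta$ slightly below $1$.

**Step 2. The basin.** In a complex eigencoordinate $Z$, the return map is $\nu Z+O(|Z|^2)$. At $\beta=1$, the numbers $\nu^2-\nu$, $|\nu|^2-\nu$ and $\bar\nu^2-\nu$ are nonzero. A quadratic change of coordinates, smooth in $\beta$, therefore removes the terms in $Z^2$, $Z\bar Z$ and $\bar Z^2$.

The map becomes $\nu Z+O(|Z|^3)$, uniformly in $\beta$. Its basin thus contains a disc of radius $c\sqrt{1-\beta}$. The rest state $(a,a)$ is within $O(1-\beta)$ of the cycle, so it lies in the basin when $\beta$ is close to $1$.

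**Step 3. The other directions.** As in Lemma 5, $\det T(\lambda)=\beta^9$ and $\operatorname{tr}T(1)=1+\beta^9$. Hence
$$\frac{1+\beta^9-\operatorname{tr}T(\lambda)}{\lambda-1}\qquad\text{and}\qquad1+\beta^9+\operatorname{tr}T(\lambda)$$
are polynomials in $\lambda$ whose coefficients are continuous in $\beta$. By Lemma 6, both are positive on $[1,3]$ at $\beta=1$, and hence for $\beta$ near $1$.

A real $2\times2$ matrix with $|\det|<1$ and $|\operatorname{tr}|<1+\det$ has spectral radius less than $1$. So every $\lambda\in(1,3]$ is stable, and Lemma 1 with $\sigma=\sigma_{\min}$ completes the proof. ∎

## 8 Conclusion

The global guarantee of [JS25] extends to constant momentum up to critical damping, and over no interval beyond it. Within that range there is no acceleration.

Two questions remain. We do not know whether every $\beta>\beta_\star$ fails with positive probability on some matrix. Nor do we know whether Nesterov's scheme can fail in this way at a stage with a small positive gap. Our examples do not address restarts, time-varying momentum, or initializations whose scale is adapted to $M$.

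## Appendix A. Proof of Lemma 2

Write $\theta=\theta_q+\delta/q$, where $\delta$ is complex and $cr^2/q\le|\delta|=O(r^2)$. For $m\le q^2$, we have $\rho^m=\rho(\theta_q)^m(1+\tilde O(r^2))$. Also $|\sin m\theta_q|\ge2/q$ unless $q\mid m$. All estimates below are uniform over the complex neighborhoods involved.

### A.1 The backward recursion

Consider a state $(d,w)$, placed at time $0$. Define its *amplitude* as $s=\rho w/\sin\theta$. Put $v_0=d$ and $v_m=\rho^mw_{-m}$ for $m\ge1$. By (8),
$$v_{m+1}=2\cos\theta\,v_m-v_{m-1}+f_m.$$
For (P), $f_m=\rho^{m-1}/d_{-m}$. For (N), $f_1=0$ and $f_m=\rho^{m-1}/d_{1-m}$ for $m\ge2$. Therefore
$$v_m=s\sin m\theta-d\,\frac{\sin(m-1)\theta}{\sin\theta}+\sum_{j=1}^{m-1}\frac{\sin(m-j)\theta}{\sin\theta}f_j.\tag{10}$$
We use outer roots unless stated otherwise. In both schemes, when $w_{-j}$ is large,
$$1/d_{-j}=(\rho^j/v_j)\big(1+O(w_{-j}^{-2})\big).\tag{11}$$

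Define the following constant, evaluated at $\theta=\theta_q$:
$$\kappa=\sum_{j=1}^{q-2}\rho^{2j}(\cot\theta+\cot j\theta)\ \text{ for (N)},\qquad\kappa=\sum_{j=1}^{q-1}\frac{\rho^{2j-1}}{\sin\theta}\ \text{ for (P)}.$$
For (P), $\kappa$ tends to a constant $\kappa_0>0$. For (N), we have $|\cot j\theta_q|\le q$. For fixed $j$, the ratio $\cot(j\theta_q)/q$ tends to $1/(\pi i)$ if $j=iq_0$ with $i$ an integer, and to $0$ otherwise. By dominated convergence, $\kappa/q$ tends to a positive constant.

### A.2 Going back $q$ steps

Suppose that $d=O(1)$ and $1/s=O(r)$. Induction in (10) and (11) gives
$$v_m=s\sin(m\theta_q)\,(1+\tilde O(r)),\qquad1\le m<q.\tag{12}$$
Indeed, the main term has modulus at least $2|s|/q$, while the errors are $O(|s\delta|+1+q/|s|)$.

Now take $m=q$ in (10). Since $\ell$ is even, $\sin q\theta=\sin\delta$ and $\sin(q-j)\theta=-\sin j\theta_q+O(\delta)$. The sum in (10) is therefore $-(\kappa+\tilde O(r))/s$, and
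$$r\,w_{-q}=(1+o(1))\,d+(1+o(1))\,\delta s-(1+o(1))\,\kappa/s.\tag{13}$$
Taking $m=q+1$ gives the amplitude $s'$ at time $-q$. With $\gamma=1/(\rho\sin\theta)$,
$$s'=(1+o(1))\frac sr\ \text{ for (N)},\qquad s'=(1+o(1))\frac sr+\frac{\gamma}{w_{-q}}\ \text{ for (P)}.\tag{14}$$

### A.3 Going back $q^2$ steps

Suppose instead that $d=O(r)$ and $|\delta s|\ge c>0$. For $1\le m\le q^2$, the term $|s\sin m\theta|$ is at least $|s|/q$ if $q\nmid m$, and at least $|\delta s|/2$ if $q\mid m$. Induction in (10) and (11) gives $v_m=(1+o(1))s\sin m\theta$, because
$$\sum_j|f_j|=O\big(q/|s|+r^2/|\delta s|\big)=O(q/|s|).$$
For $m=q^2-1$ and $m=q^2$, formula (10) reads $v_m=S\sin m\theta+C\cos m\theta$, where $S\sim s$ and $C=d-\sum_{j<q^2}f_j\sin j\theta/\sin\theta$. Thus
$$C=d+O(q/|s|)\ \text{ for (N)},\qquad C=d-(1+o(1))\kappa/s\ \text{ for (P)}.\tag{15}$$
Equivalently, $v_m=R\sin(m\theta+\psi)$ for these two values of $m$, with $R\sim s$ and $\psi=\arctan(C/S)$.

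Below we solve holomorphic equations that converge uniformly to equations with a simple root. By Rouché's theorem, their solutions are locally unique and holomorphic, and they converge with all derivatives. By uniqueness, they are real for real data.

### A.4 Nesterov's scheme

Let $(a,b,z)$ be near $(1,1,1)$. Take $\delta=-r^2b/\kappa$, and start at time $0$ with $|d_0|<r^2$ and amplitude $s=-\kappa/(ra)$. By (13),
$$w_{-q}=a+b/a+o(1).$$
Impose $w_{-q}=z+1/z$ and choose $d_{-q}=z$. This determines $b=a(z+1/z-a)+o(1)$.

Apply A.2 again from time $-q$, where the amplitude is asymptotic to $-\kappa/(r^2a)$. This gives $w_{-2q}\sim(z+b/a)/r$, and amplitude asymptotic to $-\kappa/(r^3a)$ at time $-2q$. Choose the inner root, $d_{-2q}\sim r/(z+b/a)$.

Now A.3 applies from time $-2q$. Set $\omega=-r^2/(q\kappa)$ and $\omega'=-r^4/\kappa$. By (15),
$$\xi:=\frac{\psi}{\omega'}\ \longrightarrow\ \frac{a}{2z+1/z-a}.$$
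The limit has a nonzero $a$-derivative, so we may use $\xi$ in place of $a$ near $(\xi_0,z_0)=(1/2,1)$.

In the coordinates $(a,z)$, the limit of $b$ has a critical point at $(1,1)$ with Hessian $\operatorname{diag}(-2,2)$. Along the limiting level set of $\xi$, we have $da/dz=1/3$ there. In the coordinates $(\xi,z)$, it follows that $\partial_z^2b_\infty=2-2/9>0$ and that the Hessian determinant is negative. This proves part 1.

Set $d_0=0$. As a function of $(a,z)$, the exact $b$ depends on $z$ only through $z+1/z$. So its $z$-derivative vanishes on the line $z=1$. Its $a$-derivative vanishes at some real point of this line near $a=1$. Hence $b$ has a critical point $(\xi_q,1)$ whose second coordinate is *exactly* $1$.

Consequently $z_q(\xi_q)=1$ and $B'(\xi_q)=0$. Near $\xi_q$, the derivative $B''=\det\nabla^2b/\partial_z^2b$ is negative and bounded away from zero. On $I=[\xi_q-2r^5,\xi_q-r^5]$ we get $B'\ge cr^5$ and $z_q=1+O(r^5)$. Since $\omega$ and $\omega'$ have the same sign,
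$$|\Phi_m'|\ge m|\omega|B'\ge mr^8.$$
This proves parts 3 and 5.

### A.5 Polyak's scheme

Let $\gamma_0=\lim\gamma$ and
$$\varphi(z)=\gamma_0(z+2+1/z)+\kappa_0(1+1/z)^2,\qquad z>0.$$
We have $\varphi''>0$, and $\varphi\to\infty$ at both ends of its domain. Let $z_0$ be its minimizer, and let $(a,b,z)$ be near $(1,1,z_0)$.

Take $\delta=\kappa r^2b$, $|d_0|<r^2$ and $s=1/(ra)$. By (13), $w_{-q}=\kappa_0(b/a-a)+o(1)$. Impose
$$w_{-q}=-r^2\gamma a(1+z).$$
This determines $b=a^2+o(1)$. By (14), the amplitude at time $-q$ is $s'\sim z/(r^2a(1+z))$.

Now A.3 applies from time $-q$, and (15) gives
$$\psi\sim w_{-q}/s'-\kappa/s'^2\sim-r^4a^2\varphi(z).$$
Set $\omega=\kappa r^2/q$ and $\omega'=-r^4$. Use $\xi=\psi/\omega'$ in place of $a$, near $\xi_0=\varphi(z_0)$. Then $b_\infty=\xi/\varphi(z)$, which proves part 1. Since $B'\to1/\varphi(z_0)$ and $\omega'=o(\omega)$, part 3 holds with $I=[\xi_0,\xi_0+r^5]$.

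In both schemes, part 2 follows from A.3 and $\psi=O(r^4)$. Part 4 follows from the choice of $s$ and from (12) at $m=1$ and $m=q-1$. ∎

## Appendix B. Proof of Lemma 3

Call a quantity *negligible* if it is $O(r^K)$ for every fixed $K$. For example, $|\rho|^{q^2}$ is negligible.

**Step 1. The first resonance.** Let $L=\lceil r^{-14}\rceil$. For $m\le L$, let $I_m$ be the closed interval obtained by removing length $mr^5/(4L)$ from each end of $I$. The interval $\Phi_L(I_L)$ has length at least $Lr^{13}/2>\pi$.

So there is a least $N\in(q^2,L]$ for which $\Phi_N(I_N)$ meets $\pi\mathbb Z$. Choose $\xi_*\in I_N$ with $\Phi_N(\xi_*)=j_*\pi$, and put $z_*=z_q(\xi_*)$.

For $q^2<m<N$, the function $\Phi_m$ avoids $\pi\mathbb Z$ on $I_m$. That interval contains all points within $r^5/(4L)$ of $\xi_*$. Hence
$$\operatorname{dist}(\Phi_m(\xi_*),\pi\mathbb Z)\ge r^{13}/(4L)\ge r^{28}.$$

**Step 2. Extending the orbit.** Restrict $(\xi,z,d_0)$ to the complex polydisc of radius $r^{50}$ about $(\xi_*,z_*,0)$. By Cauchy's estimates, each phase $m\theta+\omega'\xi$ with $m\le N$ varies there by $O(r^{35})$. Thus $|\sin m\theta|\le2$ for $m\le N$, and
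$$|\sin(m\theta+\omega'\xi)|\ge r^{29},\qquad q^2-1\le m<N.$$
Continue the backward orbit with outer roots. Induction in (10) and (11) shows that
$$\rho^mw_{-\tau-m}=R\sin(m\theta+\omega'\xi)+\text{negligible},\qquad q^2\le m\le N,\tag{16}$$
since the new forcing terms sum to $O(|\rho|^{2q^2}r^{-29})$. At $m=N-1$, the sine is close to $\pm\sin\theta$. Hence $W:=w_{-\tau-N+1}$ has a negligible reciprocal.

**Step 3. A curve of cycles.** By (8), the orbit is periodic with period $P$ under the following conditions.

- For (N), $P=\tau+N-1$, $w_{-\tau-N}=w_{-1}$, and $d_0$ is the inner root of $d+1/d=W$.
- For (P), $P=\tau+N$, $w_{-\tau-N}=d_0$, and $d_0=1/(W-pd_0+\rho^2w_{-1})$.

In both cases $d_0\neq0$. By (16), the conditions take the form
$$d_0=E_1,\qquad N\theta+\omega'\xi-j_*\pi=E_2,\tag{17}$$
where $E_1,E_2$ are negligible holomorphic functions, real for real arguments.

First set $E_1=E_2=0$. Then $(\xi_*,z_*,0)$ is a solution. The Jacobian with respect to $(d_0,\xi)$ is triangular, with diagonal entries $1$ and $\Phi_N'(\xi_*)$. Implicit differentiation along the solution curve gives, at $z=z_*$,
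$$\frac{d\theta}{dz}=0,\qquad\Big|\frac{d^2\theta}{dz^2}\Big|=\Big|\frac{\omega\omega'\,\partial_z^2b}{\Phi_N'(\xi_*)}\Big|\ge r^{25}.$$

The inverse Jacobian, and the first two derivatives of the system, are bounded by fixed powers of $1/r$. The contraction mapping proof of the implicit function theorem therefore applies both to this system and to (17), on a disc $|z-z_*|\le r^K$ with $K\ge50$ fixed. The two solutions differ negligibly, and by Cauchy's estimates so do their derivatives.

We obtain a real curve of cycles, parametrized by $z$. For a sufficiently large fixed $K'$, the derivative $d\theta/dz$ along it has opposite signs at $z_*\pm r^{K'}$.

**Step 4. The determinant.** Let $D$ be the derivative of $F^P$ at the point $X=(d_0,w_{-1})$ of one of these cycles. For (P), $\det D=\rho^{2P}\to0$.

For (N), $\det D=\rho^{2P}\prod_{t=-P}^{-1}(1-d_t^{-2})$. Each real outer root gives a factor in $[0,1]$. The remaining three factors are as follows.

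- At $t=-q$, the factor is $1-z^{-2}=O(r^5)$.
- At $t=-2q$, it is $O(r^{-2})$.
- At $t=-P$, it is $O(W^2)=O(R^2\rho^{2-2N})$.

Since $\rho^{2P+2-2N}=\rho^{4q}=O(r^4)$ and $R^2=\tilde O(r^{-6})$, we get $\det D=\tilde O(r)$. So $|\det D|\le1/2$ along the curve in both schemes.

**Step 5. The trace.** Let $G(X,\theta)=F^P(X)-X$. We claim that its $2\times3$ derivative has rank $2$ along the curve.

To see this, require the state at time $-P$ to equal $X-e$ instead of $X$, for a small $e\in\mathbb R^2$. This perturbs (17) smoothly. For fixed $z$, the implicit function theorem gives a solution that is smooth in $e$. It satisfies $G(X-e,\theta)=e$, which proves the claim.

The tangent $(dX/dz,d\theta/dz)$ is nonzero, because $z$ is a smooth function of the orbit and $\theta$. It is therefore a continuous, nonvanishing multiple of the cross product of the two rows of the derivative of $G$. The last component of this cross product is
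$$\det(D-\mathrm{Id})=1-\operatorname{tr}D+\det D.$$
By Step 3, this quantity changes sign, so it lies in $(0,1)$ at some point of the curve. At that point $\det D<\operatorname{tr}D<1+\det D$. Since $|\det D|\le1/2$, we have $|\operatorname{tr}D|<1+\det D$, and the cycle is stable. ∎

## Appendix C. Proof of Lemma 4

Fix an arbitrarily small open parameter interval on which the cycle persists.

**Step 1. The basin extends to infinity along the pole.** We find a subinterval and points $X_j(\theta)=(d^{(j)},w^{(j)})$ of the basin. They will be continuous in $\theta$, with $|d^{(j)}|\le1$ and $|w^{(j)}|\to\infty$ uniformly.

*Scheme (N).* The cycle contains a state with $|d|<1$ and $|w|>2\rho^{-2}$. Its preimage through the inner root has first coordinate of modulus less than $1$, and second coordinate $(pw-d)/\rho^2$. Since $p/\rho^2=(1+\beta)/\beta>2$, the latter has modulus at least $3|w|/2$. Repeating this step gives the $X_j$.

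*Scheme (P).* Fix a parameter with $\theta/\pi$ irrational. We claim that the basin contains a point $(d,0)$.

Suppose not. Then, on a disc in the basin, every $v_m=\rho^mw_{-m}$ is defined and has constant sign. Choose the initial point uniformly in this disc. The recursion
$$v_{m+1}=2\cos\theta\,v_m-v_{m-1}+\rho^{2m-1}/v_m$$
acts injectively on consecutive pairs and preserves area. Define $Z_m\in\mathbb C$ by $v_j=\operatorname{Im}(Z_me^{ij\theta})$ for $j=m-1,m$. Then $(v_{m-1},v_m)$ and $Z_m$ have densities bounded uniformly in $m$.

The inequality
$$1/|v_m|\le m^2(2+|v_{m-1}|)\log^2(2+|v_{m-1}|)$$
fails on a set of area $O(m^{-2})$. By the Borel–Cantelli lemma, it almost surely holds for all large $m$.

Let $\Lambda_m=\log(2+|Z_m|)$, and note that $|Z_{m+1}-Z_m|=\rho^{2m-1}/(|v_m|\sin\theta)$. Using $\log(1+x^2)\le x$ for $x\geq0$, we obtain, for large $m$,
$$\Lambda_{m+1}\le\Lambda_m+\log(1+Cm^2\rho^{2m}\Lambda_m^2)\le(1+\sqrt C\,m\rho^m)\Lambda_m.$$
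So $Z_m$ is almost surely bounded. Its increments are then summable, and it converges to a limit $Z$. The law of $Z$ also has a bounded density.

On the other hand, $\theta/\pi$ is irrational. Two nonzero limits with different arguments would give opposite signs of $v_m$ for some $m$. Hence $Z$ lies on a single ray, which is a contradiction.

The basin is open, jointly in the state and the parameter. It therefore contains $(d,1/j)$ for all large $j$ and all nearby $\theta$. The preimages
$$X_j=\big(1/j,\ (j+p/j-d)/\rho^2\big)$$
have the required properties.

**Step 2. Meeting the rest states.** The rest states form the line spanned by $X_\circ=(1-\eta,1)$ for (N), and by $X_\circ=(1,1)$ for (P). Let $A(d,w)=(pd-\rho^2w,d)$, and write $A^tX_\circ=(k_t,k_{t-1})$.

We have $k_t=C(\theta)\rho^t\sin(t\theta+\phi(\theta))$, with $C\ne0$ and $\phi$ analytic. On a small interval, this phase is strictly increasing in $\theta$ for all $t$ at least some $t_1$. Each $k_t$ is also a polynomial in $\beta$ that is positive at $\beta=0$. We can thus shrink to an open interval on which no $k_t$ with $t<t_1$ vanishes.

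For large $t$, the function $k_t$ has a zero in this interval. Let $t_0$ be the least index with such a zero, say at $\theta_1$. Then $k_{t_0}$ changes sign at $\theta_1$, and $k_t(\theta_1)\ne0$ for $-1\le t<t_0$. At $\theta_1$,
$$A^{-m}(0,1)=(k_{t_0-m},k_{t_0-m-1})/k_{t_0-1}$$
has a nonzero second coordinate for $0\le m\le t_0$. This remains true near $\theta_1$.

Pull $X_j$ back $t_0$ steps, using outer roots. All the second coordinates tend to infinity with $j$, so the nonlinear terms tend to zero. After division by $w^{(j)}$, the resulting point $Y_j$ converges uniformly to $A^{-t_0}(0,1)$. Moreover,
$$\det\big(A^{-t_0}(0,1),X_\circ\big)=-\rho^{-2t_0}k_{t_0}$$
changes sign at $\theta_1$.

For large $j$, the intermediate value theorem gives a parameter at which $Y_j$ is a rest state. It lies in the basin, and its norm is as large as we wish. Since $F$ is odd, we may take $a>1$, replacing the cycle by its negative if necessary. ∎

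## Appendix D. Proof of Lemma 6

**The cycle.** Iterating (9) from $x_{-1}=x_0=a$ gives the following values, rounded to four decimals.

| $a$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ |
|---|---|---|---|---|---|
| $5$ | $2.6000$ | $-0.9077$ | $-4.5124$ | $-5.9717$ | $-4.5289$ |
| $5.1$ | $2.6480$ | $-0.9391$ | $-4.5891$ | $-6.0535$ | $-4.5738$ |

On $[5,5.1]$, the value $x_1=(a+1/a)/2$ increases, and $x_2=-a/4+3/(4a)+1/(2x_1)$ decreases. The right side of (9) is increasing where $|x_t|>0.6$. So $x_3$ decreases and $x_4\le-5.9$.

Hence $x_5-x_3$ is continuous on this interval, and it vanishes at some $a$. Since (9) is reversible, this orbit satisfies $x_t=x_{-1-t}=x_{8-t}$. It therefore has period $9$. With $V_t=1/(2x_t^2)$, we have
$$V_0\le0.02,\quad V_1\in[0.07,0.075],\quad V_2\in[0.56,0.61],\quad V_3\le0.025,\quad V_4\le0.015.$$

**The discriminant.** Equation (5) becomes $e_{t+1}+e_{t-1}=g_te_t$, with $g_t=\frac32+\lambda V_t$. Let $\phi$ and $\chi$ be the solutions with $\phi_{-1}=\phi_0=\chi_0=1$ and $\chi_{-1}=-1$. Put $\phi_*=\phi_5-\phi_3$ and $\chi_*=\chi_5-\chi_3$. Constancy of the Wronskian gives $\phi_4\chi_*-\chi_4\phi_*=4$.

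The shift by one period is the product of the reflections $t\mapsto-1-t$ and $t\mapsto8-t$. The first acts as $\operatorname{diag}(1,-1)$ in the basis $\phi,\chi$. The second acts as $\operatorname{diag}(1,-1)$ in the coordinates $(e_4,e_5-e_3)$. Taking the trace gives $\Delta=(\phi_4\chi_*+\chi_4\phi_*)/2$, that is,
$$\Delta-2=\chi_4\phi_*,\qquad\Delta+2=\phi_4\chi_*.\tag{18}$$

**The case $\lambda=-1$.** Here $g_0\in[1.48,1.5]$, $g_1\in[1.425,1.43]$, $g_2\in[0.89,0.94]$ and $g_3,g_4\in[1.475,1.5]$. The recursion gives these enclosures.

| $t$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|
| $\phi_t$ | $[0.48,0.5]$ | $[-0.316,-0.285]$ | $[-0.8,-0.73]$ | $[-0.92,-0.76]$ |
| $\chi_t$ | $[2.48,2.5]$ | $[2.53,2.58]$ | $[-0.25,-0.05]$ | $\le-2.6$ |

Thus $\phi_*=g_4\phi_4-2\phi_3\ge0.08$ and $\chi_*=g_4\chi_4-2\chi_3\le-3.3$. By (18), $0<\Delta(-1)<2$.

**The case $1\le\lambda\le3$.** All $g_t$ are at least $1.5$, and
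$$g_0\le1.56,\quad g_1\le1.725,\quad 2\le g_2\le3.33,\quad g_3\le1.575,\quad g_4\le1.545.$$
Then $0<\phi_1\le0.56$, $\phi_3<\phi_2<0$ and $\phi_4<0$.

For $t=0,1,2,3$, the ratios $\chi_{t+1}/\chi_t$ lie respectively in
$$[2.5,2.56],\quad[1.1,1.335],\quad[1.09,2.59],\quad[0.58,1.19].$$
So $\chi_4>0$ and $\chi_*/\chi_4\le1.545-2/1.19<0$. By (18), $\Delta>-2$.

Finally, let a dot denote $\partial_\lambda$. Differentiating the recursion and summing gives $\dot\phi_4\phi_3-\dot\phi_3\phi_4=\sum_{t=0}^3V_t\phi_t^2$. Hence $\phi_*/\phi_4=g_4-2\phi_3/\phi_4$ has a strictly positive derivative on $[1,3]$. It vanishes at $\lambda=1$, where $\phi_t=x_t/a$. Since
$$\Delta-2=\chi_4\phi_4\cdot(\phi_*/\phi_4)\qquad\text{and}\qquad\chi_4\phi_4<0,$$
we conclude that $\Delta(1)=2$, $\Delta'(1)<0$, and $\Delta<2$ on $(1,3]$. ∎
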